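# A Short Proof for the Robustness of Weighted Banzhaf Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Data valuation assigns a score to each training datum, and these scores inherit the randomness of training. Li and Yu (2023) proved that, under Kronecker noises, an explicit weighted Banzhaf value has the smallest worst-case entropy among all semi-values, and that it is the only minimizer when there are more than three data. Their proof passes to interaction indices and compares all principal minors of a $2^n\times 2^n$ covariance matrix by induction. We give a self-contained proof from two $2\times2$ matrix-vector products, the dummy axiom, and the completion of a square familiar from the Gauss–Markov theorem. The argument also shows that the whole covariance matrix is minimized in the positive semi-definite order, and that uniqueness starts at exactly three data.

## 1 Introduction

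Value-based data valuation regards training data as the players of a cooperative game whose utility is the performance of a trained model (Ghorbani and Zou 2019). Since training is randomized, one would like a value that is as insensitive as possible to noise in the utility. Wang and Jia (2023) showed that the Banzhaf value is the best choice under a criterion that assumes nothing about the structure of the noise. Li and Yu (2023, Theorem 1) then considered noises whose covariance is a Kronecker power of a $2\times2$ matrix. They showed that the most robust semi-value is a weighted Banzhaf value, with a weight determined by that matrix.

Theirs is the only earlier proof of this theorem that we know. It extends semi-values to indices on all subsets of the data and represents these through the Möbius and interaction transforms. It then bounds every principal minor of their covariance by an induction that uses Schur complements and the Hadamard–Fischer inequality. Uniqueness takes a second induction, whose base case combines an equality condition for that inequality with a symbolic calculation on a $16\times16$ matrix.

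In this work, these steps are replaced by one observation: *the noise covariance maps the coefficients of the optimal value to utility functions in which every datum is a dummy*. All semi-values agree on such functions. Consequently, each semi-value equals the optimal one plus an uncorrelated term. Our contributions are the following:

1. First, we prove the theorem in full, including uniqueness, without induction, interaction indices or inequalities between minors. The entire proof is Appendix A.
2. Second, the same proof compares covariance matrices rather than only their determinants, and it establishes uniqueness for three data, the one case not settled before.
3. Last, Appendix B gives a short proof of the auxiliary theorem on semi-indices (Li and Yu 2023, Theorem 2), although the main proof no longer needs it.

## 2 Background

### 2.1 Notations

The data are indexed by $[n]=\{1,\dots,n\}$, and $s=|S|$ for $S\subseteq[n]$. A utility function $v:2^{[n]}\to\mathbb R$ is identified with a vector in $\mathbb R^{2^n}$. Let $x_k$ be the utility function with $x_k(S)=1$ if $k\in S$ and $x_k(S)=0$ otherwise. We write $\mathbf M\succeq\mathbf N$ if $\mathbf M-\mathbf N$ is positive semi-definite.

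For $\mathbf f_1,\dots,\mathbf f_n\in\mathbb R^2$, with entries indexed by $0$ and $1$, let $\bigotimes_k\mathbf f_k$ be the utility function
$$S\mapsto\prod_{k=1}^n\mathbf f_k\big(x_k(S)\big).$$
When subsets are listed in increasing order of $\sum_{k\in S}2^{k-1}$, this is the Kronecker product $\mathbf f_n\otimes\cdots\otimes\mathbf f_1$. The $n$-th Kronecker power of a $2\times2$ matrix $\boldsymbol\Sigma$ acts on it factor by factor:
$$\boldsymbol\Sigma^{\otimes n}\bigotimes_k\mathbf f_k=\bigotimes_k\boldsymbol\Sigma\mathbf f_k. \tag{1}$$

### 2.2 Semi-values

Let $\mathcal P$ be the set of Borel probability distributions on $[0,1]$. The semi-value associated with $P\in\mathcal P$ (Dubey et al. 1981) is the linear map $\phi(\cdot\,;P):\mathbb R^{2^n}\to\mathbb R^n$ given by
$$\phi_i(v;P)=\int_{[0,1]}\sum_{S\subseteq[n]\setminus i}t^s(1-t)^{n-1-s}\big(v(S\cup i)-v(S)\big)\,\mathrm dP(t). \tag{2}$$
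In words, we draw $t$ from $P$, put each datum other than $i$ into $S$ independently with probability $t$, and take the expected marginal contribution of $i$. In particular, every semi-value satisfies the following axiom.

> **Dummy**: if $v(S\cup i)-v(S)$ equals the same constant $\kappa$ for all $S\subseteq[n]\setminus i$, then $\phi_i(v;P)=\kappa$.

The point mass $P=\delta_w$ gives the $w$-weighted Banzhaf value. Hammer and Holzman (1992) obtained the case $w=1/2$ from least squares approximation of $v$. Ding et al. (2010) and Marichal and Mathonet (2011) developed the weighted version, in which the centered functions $x_k-w$ used below play a central role.

## 3 Main Work

We first recall the optimization problem, and then state the identity that solves it.

### 3.1 Kronecker Noises

**Assumption 1.** *The random utility function $v$ has covariance $\mathbf C=\boldsymbol\Sigma^{\otimes n}$, where $\boldsymbol\Sigma=\begin{pmatrix}\sigma_{11}&\sigma_{12}\\ \sigma_{12}&\sigma_{22}\end{pmatrix}$ is positive definite and $\sigma_{12}<\min(\sigma_{11},\sigma_{22})$.*

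The matrix $\mathbf C$ is positive definite, since its eigenvalues are products of those of $\boldsymbol\Sigma$. The problem posed by Li and Yu (2023, Eq. (7)) is
$$\operatorname*{argmin}_{P\in\mathcal P}\ \det\mathrm{Cov}\big(\phi(v;P)\big)\quad\text{s.t. }\mathrm{Cov}(v)=\boldsymbol\Sigma^{\otimes n}. \tag{3}$$
They model the noise as a Kronecker product of independent random vectors. Only its covariance enters the problem (3), so we assume nothing else about its distribution.

The determinant measures worst-case entropy. Indeed, a random vector in $\mathbb R^n$ with covariance $\boldsymbol\Psi$ has differential entropy at most $\frac12\log\big((2\pi e)^n\det\boldsymbol\Psi\big)$, with equality if it is Gaussian (Cover and Thomas 2006, Theorem 8.6.5), and $\phi(v;P)$ is Gaussian whenever $v$ is.

### 3.2 The Most Robust Semi-value

Define
$$\gamma=\sigma_{11}+\sigma_{22}-2\sigma_{12},\qquad w^*=\frac{\sigma_{11}-\sigma_{12}}{\gamma},\qquad \beta=\frac{\det\boldsymbol\Sigma}{\gamma},\qquad \lambda=\gamma\beta^{n-1}.$$
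Under Assumption 1, the numbers $\gamma,\beta,\lambda$ are positive and $0<w^*<1$. Let $\mathbf A_P\in\mathbb R^{n\times2^n}$ be the matrix of $\phi(\cdot\,;P)$, and put $\mathbf B=\mathbf A_{\delta_{w^*}}$. The key fact is that the cross-covariance of $\phi(v;P)$ and $\phi(v;\delta_{w^*})$ does not depend on $P$.

**Proposition 1.** *Under Assumption 1, $\mathbf A_P\mathbf C\mathbf B^\top=\lambda\mathbf I$ for every $P\in\mathcal P$.*

**Theorem 1.** *Under Assumption 1, for every $n\ge1$ and every $P\in\mathcal P$,*
$$\mathrm{Cov}\big(\phi(v;P)\big)\succeq\mathrm{Cov}\big(\phi(v;\delta_{w^*})\big)=\lambda\mathbf I.$$
*In particular, $\delta_{w^*}$ solves the problem (3), with optimal value $\lambda^n$. If $n\ge3$, it is the only solution.*

This contains Theorem 1 of Li and Yu (2023), which asserts optimality for $n\ge1$ and uniqueness for $n>3$.

**Remark 1.** As Li and Yu observed, uniqueness fails for $n\le2$. In that range Eq. (2) depends on $P$ at most through its mean, so $(1-w^*)\delta_0+w^*\delta_1$ is also optimal. The threshold $n\ge3$ is therefore exact.

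**Remark 2.** The passage from Proposition 1 to the matrix inequality is the classical Gauss–Markov argument (Aitken 1935; see also Rao 1967 and Zyskind 1967), with the dummy axiom in the role of unbiasedness. It applies unchanged to any linear value satisfying that axiom. When $\sigma_{12}=0$, the inequality can also be deduced from Aitken's theorem and the weighted least squares results cited in Section 2.2.

The product form of the rows of $\mathbf B$, and the fact that $\mathbf B\mathbf C\mathbf B^\top$ is diagonal, already appear in Li and Yu (2023, Proposition 7 and Lemma 7). We rederive both. What we add is the identity for *every* $P$, together with a single test function for uniqueness.

## 4 Conclusion

Under Kronecker noises, replacing the $w^*$-weighted Banzhaf value by another semi-value can only add an uncorrelated term to the scores. This accounts for its optimality. With at least three data, that term has zero variance only if $\int(t-w^*)^2\,\mathrm dP(t)=0$, which accounts for its uniqueness.

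## 5 Limitations

Like the original theorem, ours requires the covariance to have an exact Kronecker form. We do not address how closely the noise of a real training procedure follows that form.

## A Proofs for Proposition 1 and Theorem 1

In both appendices, write $w=w^*$, $\mathbf a=(1-w,\,w)^\top$ and $\mathbf d=(-1,\,1)^\top$.

### A.1 Proof for Proposition 1

Since $\gamma w=\sigma_{11}-\sigma_{12}$ and $\gamma(1-w)=\sigma_{22}-\sigma_{12}$, direct multiplication gives
$$\boldsymbol\Sigma\mathbf a=\beta\begin{pmatrix}1\\1\end{pmatrix},\qquad \boldsymbol\Sigma\mathbf d=\gamma\begin{pmatrix}-w\\1-w\end{pmatrix}. \tag{4}$$
Let $\mathbf b_j$ be the $j$-th column of $\mathbf B^\top$. Reading off the coefficients of Eq. (2) at $t=w$, we see that $\mathbf b_j$ is the Kronecker product with factor $\mathbf d$ for datum $j$ and factor $\mathbf a$ for every other datum. By Eqs. (1) and (4),
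$$\mathbf C\mathbf b_j=\lambda\,(x_j-w).$$
In this utility function, the marginal contribution of $j$ is always $\lambda$, and that of any other datum is always $0$. By the dummy axiom, $\mathbf A_P\mathbf C\mathbf b_j$ is the $j$-th column of $\lambda\mathbf I$. $\square$

### A.2 Proof for Theorem 1

*Optimality.* Proposition 1, applied to $P$ and to $\delta_w$, gives $\mathbf A_P\mathbf C\mathbf B^\top=\mathbf B\mathbf C\mathbf B^\top=\lambda\mathbf I$. Hence $(\mathbf A_P-\mathbf B)\mathbf C\mathbf B^\top=\mathbf 0$, and
$$\mathrm{Cov}\big(\phi(v;P)\big)=\mathbf A_P\mathbf C\mathbf A_P^\top=\lambda\mathbf I+(\mathbf A_P-\mathbf B)\,\mathbf C\,(\mathbf A_P-\mathbf B)^\top. \tag{5}$$
The last term is positive semi-definite and vanishes at $P=\delta_w$, which proves the matrix inequality. If $\mu_1,\dots,\mu_n\ge0$ are the eigenvalues of that term, then
$$\det\mathrm{Cov}\big(\phi(v;P)\big)=\prod_{i=1}^n(\lambda+\mu_i)\ge\lambda^n.$$
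Equality holds exactly when that term is zero. As $\mathbf C$ is positive definite, this means $\mathbf A_P=\mathbf B$.

*Uniqueness.* Let $n\ge3$, and consider the utility function $u=x_1(x_2-w)(x_3-w)$. The marginal contribution of datum $1$ is $(x_2-w)(x_3-w)$. Given $t$, the indicators $x_2$ and $x_3$ in Eq. (2) are independent with mean $t$, so
$$\phi_1(u;P)=\int_{[0,1]}(t-w)^2\,\mathrm dP(t).$$
If $P$ is optimal, then $\mathbf A_P=\mathbf B$, and this integral equals $\phi_1(u;\delta_w)=0$. Therefore $P=\delta_w$. $\square$

## B Robustness for Semi-indices

This appendix is not used in the proof of Theorem 1. For $S\subseteq[n]$, the semi-index associated with $P$ is
$$\mathcal I_P(v,S)=\int_{[0,1]}\sum_{R\subseteq[n]\setminus S}t^{|R|}(1-t)^{n-s-|R|}\sum_{L\subseteq S}(-1)^{s-|L|}\,v(R\cup L)\,\mathrm dP(t). \tag{6}$$

**Theorem 2** (Li and Yu 2023, Theorem 2). *Under Assumption 1, for every non-empty $\mathcal S\subseteq2^{[n]}$, the distribution $\delta_{w^*}$ minimizes $\det\mathrm{Cov}\big((\mathcal I_P(v,S))_{S\in\mathcal S}\big)$ over $P\in\mathcal P$.*

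*Proof.* The integrand in Eq. (6) is $\mathbf b_S(t)^\top v$, where $\mathbf b_S(t)$ is the Kronecker product with factor $\mathbf d$ for the data in $S$ and factor $(1-t,\,t)^\top$ for the others. Put $z_T=\mathbf b_T(w)^\top v=\mathcal I_{\delta_w}(v,T)$. By Eq. (4),
$$\mathbf a^\top\boldsymbol\Sigma\mathbf a=\beta,\qquad\mathbf a^\top\boldsymbol\Sigma\mathbf d=0,\qquad\mathbf d^\top\boldsymbol\Sigma\mathbf d=\gamma.$$
Inner products of Kronecker products multiply factor by factor, so the $z_T$ are uncorrelated, with variances $\gamma^{|T|}\beta^{n-|T|}>0$.

Substituting $(1-t,\,t)^\top=\mathbf a+(t-w)\mathbf d$ into $\mathbf b_S(t)$, expanding and integrating, we obtain
$$\mathcal I_P(v,S)=\sum_{T\supseteq S}m_{|T\setminus S|}\,z_T,\qquad m_k=\int_{[0,1]}(t-w)^k\,\mathrm dP(t).$$
This is an integrated form of the conversion formula of Marichal and Mathonet (2011, Eq. (28)).

Separate the terms with $T\in\mathcal S$ from the rest, to write
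$$(\mathcal I_P(v,S))_{S\in\mathcal S}=\mathbf U\mathbf z+\mathbf r,$$
where $\mathbf z=(z_T)_{T\in\mathcal S}$ and $\mathbf r$ is uncorrelated with $\mathbf z$. If $\mathcal S$ is listed by increasing cardinality, $\mathbf U$ is triangular with diagonal entries $m_0=1$. Thus $\mathbf M=\mathbf U\,\mathrm{Cov}(\mathbf z)\,\mathbf U^\top$ is positive definite and $\det\mathbf M=\det\mathrm{Cov}(\mathbf z)$. The objective at $P$ is therefore
$$\det\big(\mathbf M+\mathrm{Cov}(\mathbf r)\big)=\det\mathbf M\cdot\det\big(\mathbf I+\mathbf M^{-1/2}\,\mathrm{Cov}(\mathbf r)\,\mathbf M^{-1/2}\big)\ge\det\mathrm{Cov}(\mathbf z),$$
and the right-hand side is the objective at $\delta_w$. $\square$
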